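\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\BB{\mathbb{B}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\W{\mathcal{W}}
\def\V{\mathfrak{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tracking Constraints at the Optimal Rate:\\ Online Convex Optimization with Drifting Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization in $\R^d$ when each constraint is revealed after the decision and no single point needs to satisfy all constraints. The benchmark is the shortest feasible path, whose length $P$ is unknown to the learner. Convex body chasing gives cumulative violation $O(\min\{d,\sqrt{d\log T}\}(1+P))$ over $T$ rounds, and a recent lower bound shows that chasing cannot avoid the factor $d$ over long horizons. We give a deterministic algorithm with violation $O((\sqrt d+\log^3T)(1+P))$ that observes one subgradient per round. With a matching lower bound, this determines the minimax violation up to a constant for all $T\le\exp(d^{1/6})$. A second algorithm has violation $O(\sqrt{d\log(2d)}\,(1+P))$ for every horizon, so long term constraints are polynomially easier than chasing. When the Lagrange multipliers are bounded, the first bound also holds for the regret against the constrained minimizers of the individual rounds. The main tool is a new vector balancing theorem for martingales. Our algorithms are defined by backward induction and are not computationally efficient.
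\end{abstract}

\section{Introduction}

In online convex optimization a learner repeatedly chooses a point $x_t$ and then pays a convex loss $f_t(x_t)$ \citep{zinkevich}. \citet{mjy} proposed to enforce the constraints of this game only over the long run. For fixed constraints they obtained $O(\sqrt T)$ regret and $O(T^{3/4})$ violation. They asked how far the violation can be reduced and what the optimal lower bounds are.

Later work reduced the violation and widened the model. For fixed constraints, constant violation is possible under Slater's condition \citep{yuneely}. When a new constraint $g_t(x)\le0$ is revealed after each decision, the usual measure is
\[
\V_T=\sum_{t=1}^T[g_t(x_t)]_+ .
\]
If some point satisfies all the constraints, then $O(\sqrt T)$ regret is compatible with $\V_T=O(\sqrt T\log T)$ \citep{sinhavaze}, and with $\V_T=O(T^{1/3})$ in the plane \citep{bmv}. If only the violation matters, it can be made independent of $T$ \citep{vazesinha}. Its optimal order is then $\sqrt d$, by the recent optimal algorithm for chasing nested convex bodies \citep{nested}, which improves on \citet{bklls}.

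A common feasible point need not exist when the constraints drift, as they do in resource allocation \citep{chen,caoliu}. The natural benchmark is then a path $u_1,\dots,u_T$ with $g_t(u_t)\le0$, and the difficulty is measured by its length $P$. Gradient descent gives $\V_T=O(\sqrt{T(1+P)})$ \citep{zinkevich}. The best bounds linear in $P$ that we know of come from convex body chasing. A chaser moves into each feasible set after seeing it, and a learner who plays the chaser's previous position incurs violation at most proportional to the chaser's movement. The algorithms of \citet{aggt} and \citet{sellke} therefore give
\begin{equation}\label{eq:old}
\V_T=O\big(\min\{d,\sqrt{d\log T}\}\,(1+P)\big).
\end{equation}
\citet{christianson} recently proved that every chaser has competitive ratio $\Omega(d)$. So no better chaser can improve the horizon-free part of (\ref{eq:old}), and for chasing, drifting sets are strictly harder than nested ones. It is natural to ask whether drift raises the price of violation in the same way.

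We show that it does not. Our contributions are the following.
\begin{itemize}
\item An algorithm with $\V_T=O((\sqrt d+\log^3T)(1+P))$ for all feasible paths at once. It needs one subgradient per round and no knowledge of $P$, and it also competes with infeasible paths (Theorem~\ref{thm:main} and Corollary~\ref{cor:violation}).
\item The minimax rate $\Theta(\min\{\sqrt d\,(1+P),\sqrt{T(1+P)}\})$ for all $T\le\exp(d^{1/6})$ (Corollary~\ref{cor:violation}).
\item A simultaneous bound $O((\sqrt d+\log^3T)(1+P))$ on the dynamic regret and the violation, when the multipliers are bounded and $P$ is the path length of the constrained minimizers (Corollary~\ref{cor:regret}).
\item An algorithm with $\V_T=O(\sqrt{d\log(2d)}\,(1+P))$ for every $T$ (Theorem~\ref{thm:free}).
\end{itemize}

As in \citet{aabr} and \citet{rst}, we reduce the game to a question about martingales. Here we must reweight martingale differences in the unit ball so that all partial sums have norm $O(\sqrt d)$, using nonnegative weights with conditional mean one. This is a martingale relative of the signed series theorem of \citet{banaszczyk}. A linear rule, modeled on the self-balancing walk of \citet{als}, gives weights that are occasionally negative, and excluding this by a union bound multiplies $\sqrt d$ by a logarithmic factor. We instead clip the weights and balance the clipping error again. The idea of iterated clipping is from \citet{lv}, and that of keeping a balancing walk exactly Gaussian is from \citet{lss}. We also use the rotation argument of Maurey and Pisier \citep{pisier}. The new point is to make the iteration close when the directions are chosen adaptively and only one of two symmetrized directions may be reweighted. The horizon-free bound adapts the potential of \citet{sellke}.

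Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:alg} presents the algorithms and their guarantees. Section~\ref{sec:balance} proves the balancing theorem, and Section~\ref{sec:con} lists what remains open.

\section{Notation and Setting}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\BB$ for the unit ball of $\R^d$, and $[z]_+=\max\{z,0\}$. The letter $C$ denotes a universal constant that may change from line to line. The horizon $T\ge2$ is known.

Decisions lie in a nonempty compact convex set $\X\subseteq R\BB$. In round $t$ the learner plays $x_t\in\X$. The adversary then chooses convex functions $f_t$ and $g_t$, and the learner observes their values and one subgradient of each at $x_t$. All subgradients have norm at most $G$. Several constraints are handled by taking their maximum.

A \emph{path} is a sequence $u=(u_1,\dots,u_T)$ in $\X$. Its length is $P(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|$, and it is \emph{feasible} if $g_t(u_t)\le0$ for all $t$. Summation by parts gives, for any vectors $z_1,\dots,z_T$,
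\begin{equation}\label{eq:abel}
\Big|\sum_{t=1}^T\ip{z_t}{u_t}\Big|\le(R+P(u))\,\max_{t}\Big\|\sum_{s=t}^Tz_s\Big\|.
\end{equation}

\section{Online Convex Optimization with Drifting Long Term Constraints}\label{sec:alg}

We begin with the rate that no algorithm can beat. The proof repeats the standard hypercube construction \citep{fl} and is given in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\X=R\BB$ and $0\le P\le RT$. For every randomized algorithm, even one that observes each $g_t$ in full, there are affine constraints with a feasible path of length at most $P$ such that
\[
\E\,\V_T\ge\frac G3\min\Big\{\sqrt d\,(R+P),\ \sqrt{TR(R+P)}\Big\}.
\]
\end{theorem}

Our two algorithms have the same form. The feedback of a round is summarized by a \emph{reply} $(a_t,\ell_t)\in\BB\times[0,2R]$, which consists of a normalized subgradient and a normalized value. A \emph{history} is a list of triples $(x_t,a_t,\ell_t)$. Let $\Phi$ be an upper semicontinuous function of histories of length $T$, with values in $[-\infty,\infty)$, and let $c\in\R$. Define the losing histories by
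\begin{equation}\label{eq:losing}
\W_T=\{h:\Phi(h)\ge c\},\qquad
\W_{t-1}=\{h:\forall x\in\X\ \exists(a,\ell)\ \text{with}\ (h,x,a,\ell)\in\W_t\}.
\end{equation}

\begin{algorithm}[t]
\caption{Backward Induction for Drifting Long Term Constraints}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input}: payoff $\Phi$ and threshold $c$, which define $\W_0,\dots,\W_T$ by (\ref{eq:losing})
\STATE {\bf Initialization}: $h_0$ is the empty history
\FOR{$t=1,\dots,T$}
\STATE Play a point $x_t\in\X$ such that $(h_{t-1},x_t,a,\ell)\notin\W_t$ for every reply $(a,\ell)$
\STATE Observe $(a_t,\ell_t)$ and set $h_t=(h_{t-1},x_t,a_t,\ell_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} avoids the losing histories. The next lemma describes the only way in which this can fail.

\begin{lemma}\label{lem:alt}
Either Algorithm~\ref{alg} is well defined and always ends with $\Phi<c$, or there is a finitely supported random history, with natural filtration $(\F_t)$, that has the following properties.
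\begin{enumerate}
\item[(i)] $\Phi\ge c$ with probability one.
\item[(ii)] Given $\F_{t-1}$, the point $x_t$ is fixed and the reply takes at most $d+1$ values.
\item[(iii)] The martingale differences $v_t=\frac12(a_t-\E[a_t\mid\F_{t-1}])\in\BB$ satisfy $\ip{a_t}{x_t-u}\le2\ip{v_t}{x_t-u}$ for all $u\in\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set of replies is compact, so every $\W_t$ is closed, by backward induction. If $h_0\notin\W_0$, then (\ref{eq:losing}) shows that line 4 can always be executed and that $h_T\notin\W_T$.

Otherwise $h_0\in\W_0$. Fix $h\in\W_{t-1}$ and let $S(x)$ be the set of $a$ such that $(h,x,a,\ell)\in\W_t$ for some $\ell$. This map has nonempty values and a compact graph. By Carath\'eodory's theorem the same holds for its convex hull. Kakutani's theorem, applied on $\X\times\BB$ to
\[
(x,z)\mapsto\Big(\mathop{\arg\min}_{u\in\X}\ip zu\Big)\times\mathrm{conv}\,S(x),
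\]
gives $x\in\X$ and $z\in\mathrm{conv}\,S(x)$ with $\ip z{x-u}\le0$ for all $u\in\X$. Set $x_t=x$, and draw the reply from a distribution on at most $d+1$ replies leading to $\W_t$ under which $a_t$ has mean $z$. Doing this in every round gives (i)--(iii).
\end{proof}

\subsection{An Algorithm with an $O((\sqrt d+\log^3T)(R+P))$ Bound on the Violation of Constraints}

We exclude the second case of Lemma~\ref{lem:alt} with the following balancing theorem, which is proved in Section~\ref{sec:balance}. The weights in it may depend on the whole sequence.

\begin{proposition}\label{prop:balance}
Let $v_1,\dots,v_T\in\BB$ be martingale differences for a filtration $(\F_t)$ on a finite probability space, with $\F_0$ trivial, and let $0<\varepsilon\le1/2$. There are $\F_T$-measurable weights $\tau_t\in[1-\varepsilon,1+\varepsilon]$ with $\E[\tau_t\mid\F_t]=1$ such that $\Theta=\max_t\|\sum_{s=t}^T\tau_sv_s\|$ satisfies
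\[
\E[\Theta-\rho]_+\le\frac\rho T,\qquad\text{where}\quad\rho=C\Big(\frac{\sqrt d}\varepsilon+\frac{\log^3T}{\varepsilon^2}\Big).
\]
\end{proposition}

\begin{theorem}\label{thm:main}
Let $\varepsilon$ and $\rho$ be as in Proposition~\ref{prop:balance}. There is a deterministic algorithm such that, for all vectors $a_t\in\BB$ chosen after $x_t$ and all paths $u$, the numbers $r_t=\ip{a_t}{x_t-u_t}$ satisfy
\[
\sum_{t=1}^Tr_t\le\varepsilon\sum_{t=1}^T|r_t|+7\rho\,(R+P(u)).
\]
\end{theorem}

\begin{proof}
Let $\psi(r)=r-\varepsilon|r|$. Run Algorithm~\ref{alg} with $c=5\rho R$ and the continuous payoff
\[
\Phi=\max_u\Big\{\sum_t\psi(\ip{a_t}{x_t-u_t})-2\rho(R+P(u))\Big\},
\]
which ignores the values $\ell_t$. The inequality $\Phi<c$ implies the theorem.

Suppose that the second case of Lemma~\ref{lem:alt} holds, and take the weights of Proposition~\ref{prop:balance}. The function $\psi$ is increasing and $\psi(r)\le\tau_tr$ for all $r$. So (iii) gives $\psi(r_t)\le2\tau_t\ip{v_t}{x_t-u_t}$. By (\ref{eq:abel}) and $R+P(u)\le2RT$,
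\[
\Phi\le2\sum_t\tau_t\ip{v_t}{x_t}+4RT\,[\Theta-\rho]_+ .
\]
Each term of the sum has mean zero, as one sees by conditioning on $\F_t$ and then on $\F_{t-1}$. Hence $\E\Phi\le4\rho R<c$, which contradicts (i).
\end{proof}

\begin{corollary}\label{cor:violation}
There is a deterministic algorithm such that, for every path $u$,
\[
(1-\varepsilon)\,\V_T\le(1+\varepsilon)\sum_{t=1}^T[g_t(u_t)]_++7\rho\,G\,(R+P(u)).
\]
With $\varepsilon=1/2$, it has $\V_T\le CG(\sqrt d+\log^3T)(R+P(u))$ for every feasible path. For $\X=R\BB$, $0\le P\le RT$ and $T\le\exp(d^{1/6})$, the minimax violation over sequences with a feasible path of length at most $P$ is
\[
\Theta\Big(G\min\big\{\sqrt d\,(R+P),\ \sqrt{TR(R+P)}\big\}\Big).
\]
\end{corollary}

\begin{proof}
Let $Ga_t$ be a subgradient of $[g_t]_+$ at $x_t$. Then $Gr_t\ge[g_t(x_t)]_+-[g_t(u_t)]_+$, and therefore
\[
G\psi(r_t)\ge(1-\varepsilon)[g_t(x_t)]_+-(1+\varepsilon)[g_t(u_t)]_+ .
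\]
Summing and applying Theorem~\ref{thm:main} gives the first two claims. Projected gradient descent with step size $\eta$ satisfies $\sum_tr_t\le C(R(R+P)/\eta+\eta T)$ \citep{zinkevich}. Tuning $\eta$ gives the second term of the minimum, and Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

Losses can be included when the multipliers are bounded. Let $u_t^*$ minimize $f_t$ over $\{x\in\X:g_t(x)\le0\}$.

\begin{assumption}\label{ass}
There is a known $\mu>0$ with $f_t(x)+\mu[g_t(x)]_+\ge f_t(u_t^*)$ for all $x\in\X$ and all $t$.
\end{assumption}

\begin{corollary}\label{cor:regret}
Under Assumption~\ref{ass}, there is a deterministic algorithm with
\[
\max\Big\{\sum_{t=1}^T|f_t(x_t)-f_t(u_t^*)|,\ \mu\V_T\Big\}\le C(1+\mu)\,G\,(\sqrt d+\log^3T)\,(R+P(u^*)).
\]
\end{corollary}

\begin{proof}
Let $(1+2\mu)Ga_t$ be a subgradient of $f_t+2\mu[g_t]_+$ at $x_t$. For the path $u^*$,
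\[
(1+2\mu)Gr_t\ge f_t(x_t)-f_t(u_t^*)+2\mu[g_t(x_t)]_+\ge\max\big\{|f_t(x_t)-f_t(u_t^*)|,\ \mu[g_t(x_t)]_+\big\},
\]
where the last step uses Assumption~\ref{ass}. In particular $r_t\ge0$. Apply Theorem~\ref{thm:main} with $\varepsilon=1/2$.
\end{proof}

\begin{remark}\rm
Theorem~\ref{thm:main} uses no function values, so it also applies to online inverse linear optimization \citep[see][]{cai} with a drifting hidden objective $u_t$. There the learner recommends an action $\hat z_t$ that maximizes $\ip{x_t}\cdot$ over a set of diameter at most one, and then sees an action $z_t$ that maximizes $\ip{u_t}\cdot$. With $a_t=\hat z_t-z_t$ we have $r_t\ge\ip{u_t}{z_t-\hat z_t}\ge0$. The regret is therefore $O((\sqrt d+\log^3T)(R+P(u)))$.
\end{remark}

\subsection{An Algorithm with a Horizon-Free Bound on the Violation of Constraints}

For very long horizons we use the fact that the random history of Lemma~\ref{lem:alt} has only $d+1$ branches in each round. A union bound over these branches replaces a union bound over time.

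\begin{theorem}\label{thm:free}
For every $T$ there is a deterministic algorithm with
\[
\V_T\le CG\sqrt{d\log(2d)}\,(R+P(u))\qquad\text{for every feasible path }u.
\]
\end{theorem}

\begin{proof}
Let $Ga_t$ be a subgradient of $[g_t]_+$ at $x_t$ and let $\ell_t=[g_t(x_t)]_+/G$. A feasible path satisfies $\ell_t\le\ip{a_t}{x_t-u_t}\le2R$. For a history, let $L$ be the minimum of $R+P(u)$ over the paths with $\ell_t\le\ip{a_t}{x_t-u_t}$ for all $t$, or $\infty$ if there is none. By compactness $L$ is lower semicontinuous. Put $m=\sqrt{2\log(8d+8)}$, and run Algorithm~\ref{alg} with
\[
\Phi=\sum_t\ell_t-240\,m\sqrt d\,L,\qquad c=R.
\]
It suffices to show that a random history as in Lemma~\ref{lem:alt} would have $\E\Phi\le0$.

For such a history $L$ is finite, by (i). Put $b_t=\ell_t/2-\ip{v_t}{x_t}$. By (iii), a path attaining $L$ has $b_t\le-\ip{v_t}{u_t}$. For $\theta\in\mathcal D=5\sqrt d\,\BB$ define
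\[
U_t(\theta)=\sup\Big\{\sum_{s\le t}\tau_sb_s:\ \tau\ge0,\ \ \theta+\sum_{s=r}^t\tau_sv_s\in\mathcal D\ \text{ for all }r\le t\Big\}.
\]
These functions are concave, and $0=U_0\le U_1\le\dots\le U_T\le10\sqrt d\,L$ by (\ref{eq:abel}). If $\theta$ and $\theta+\tau v_t$ lie in $\mathcal D$ with $\tau\ge0$, then $U_t(\theta)\ge U_t(\theta+\tau v_t)+\tau b_t$. Hence $\ip{\nabla U_t}{v_t}\le-b_t$ almost everywhere.

Condition on $\F_{t-1}$ and let $v^1,\dots,v^{d+1}$ list the possible values of $v_t$. With $\gamma$ the standard Gaussian density, put
\[
N(\theta)=\max\Big\{\frac{\|\theta\|}{2\sqrt d},\ \max_i\frac{|\ip{v^i}\theta|}m\Big\},\qquad j(\theta)=\frac{\gamma(\theta)}{3m}\Big[1-\frac{N(\theta)}2\Big]_+ .
\]
The set $\{N\le1\}$ has Gaussian measure at least $1-\frac14-2(d+1)e^{-m^2/2}=\frac12$, so $\int j\ge1/(12m)$. The function $j$ is Lipschitz and is supported in the interior of $\mathcal D$. On its support $|\ip{v^i}\theta|\le2m$, so $\ip{\nabla j}{v^i}\le\frac{2m+1}{3m}\gamma\le\gamma$. Integrating by parts,
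\[
\int_{\mathcal D}(U_t-U_{t-1})\gamma\ \ge\int_{\mathcal D}(U_t-U_{t-1})\ip{\nabla j}{v_t}\ \ge\ b_t\int j-\Big\langle\int_{\mathcal D}U_{t-1}\nabla j,\ v_t\Big\rangle .
\]
The conditional expectation of the right side is at least $\E[\ell_t\mid\F_{t-1}]/(24m)$. Summing over $t$ gives $\E\sum_t\ell_t\le240\,m\sqrt d\,\E L$, as required.
\end{proof}

\begin{remark}\rm
Take $g_t$ to be the distance to a convex set $K_t$. Theorem~\ref{thm:free} says that the sets can be \emph{predicted} with total error $O(\sqrt{d\log(2d)})$ per unit of path length. \emph{Following} them costs $\Omega(d)$ per unit of path length in the worst case \citep{christianson}.
\end{remark}

\section{A Vector Balancing Theorem for Martingales}\label{sec:balance}

This section proves Proposition~\ref{prop:balance}. Put $\kappa=6\log T$ and $\delta=e^{-\kappa}=T^{-6}$. By padding the vectors with zeros we may assume that
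\begin{equation}\label{eq:d}
d\ge\kappa^6/\varepsilon^2,
\end{equation}
and it then suffices to prove the proposition with $\rho=C\sqrt d/\varepsilon$.

We write the martingale as a sum of predictable directions with random coefficients. Each stage of the proof splits the coefficients into three parts: one with small partial sums, one that can be absorbed into the weights, and an error. The error has the same structure as the input and is much smaller in a suitable sense.

\subsection{Symmetrization and a Linear Filter}

View the filtration as a tree, and generate a branch as follows. In round $t$, draw two independent children of the current node from the conditional law, with increments $v_t^+$ and $v_t^-$. Then toss a fair sign $\xi_t$ and move to the child with that sign. The selected increment is $v_t$, and we call the other one $v_t'$. The selected branch has the original law, and $\E[v_t'\mid\F_T]=0$.

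Let $\A_t$ be generated by the draws of rounds at most $t+1$ and the signs of rounds at most $t$. Then $\F_t\subseteq\A_t$, and $\xi_t$ is independent of $\A_{t-1}$. Put
\[
V_t=\tfrac1{\sqrt2}\,[\,v_t^+\ \ v_t^-\,]\in\R^{d\times2},\qquad\Xi_t=\xi_t\,\mathrm{diag}(1,-1),\qquad\Xi=\mathrm{diag}(\Xi_1,\dots,\Xi_T).
\]
The matrix $V_t$ is $\A_{t-1}$-measurable, with $\|V_t\|\le1$. A \emph{family} is an $\A_T$-measurable vector $e=(e_1,\dots,e_T)$ with blocks $e_t\in\R^2$. The family that we must balance is
\begin{equation}\label{eq:e0}
e^{(0)}_t=\sqrt2\,\xi_t\,(1,-1)^\top,\qquad\text{for which}\quad V_te_t^{(0)}=v_t-v_t'.
\end{equation}
Families of the form $(I+\Xi)y$ can be absorbed into the weights, because $V_t(I+\Xi_t)y_t$ equals $\sqrt2\,v_t$ times the coordinate of $y_t$ selected by $\xi_t$.

Fix a gain $w\in(0,1]$ and define
\[
Q_t=(I_d-wV_tV_t^\top)^{1/2},\qquad N_t=(I_2-wV_t^\top V_t)^{1/2},\qquad K_t=w(I_2+N_t)^{-1}.
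\]
The singular value decomposition of $V_t$ shows that $Q_t=I-V_tK_tV_t^\top$, that $Q_tV_t=V_tN_t$, and that $\|K_t\|\le w$. Consider an input $e$ with one extra block $e_{T+1}\in\R^d$, which is zero when $e$ is a family. Define states $Y_t$ and a linear map $B$ by
\begin{equation}\label{eq:filter}
Y_T=e_{T+1}/\sqrt w,\qquad Y_{t-1}=Q_tY_t+V_te_t,\qquad(Be)_t=K_tV_t^\top Y_t\quad(1\le t\le T).
\end{equation}

A random block matrix is \emph{predictable} for a filtration if its $s$th block column is known at time $s-1$. It is \emph{triangular} if its $(t,s)$ block vanishes for all $s\le t$. The matrix $B$ is triangular and $(\A_t)$-predictable. A \emph{test matrix} is an $(\A_t)$-predictable $d\times2T$ matrix $A$ with $\|A\|\le1$. In a product $A\Xi B$ we omit the last block column of $B$.

An \emph{extension} is a probability space carrying the draws and signs with their given law, together with a filtration $(\G_t)_{0\le t\le T+1}$ such that $\A_t\subseteq\G_t$ for $t\le T$. A \emph{white noise} on it is an adapted sequence $\sigma_1,\dots,\sigma_T\in\R^2$, $\sigma_{T+1}\in\R^d$, in which each $\sigma_t$ is standard Gaussian and independent of $\G_{t-1}$. The signs and the later draws may depend on the noise.

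\begin{lemma}\label{lem:filter}
\begin{enumerate}
\item[(a)] $\|B\|\le2$. Hence $A\Xi B/2$ is a test matrix whenever $A$ is.
\item[(b)] For each $t$ there is a test matrix $S_t$ such that $\sum_{s>t}V_s(e-Be)_s=S_te/\sqrt w$ for every family $e$.
\item[(c)] If the input is a white noise $\sigma$, then $Y_t\sim N(0,I/w)$ is independent of $\G_t$. Given $\G_t$, each coordinate of $(B\sigma)_t$ is a centered Gaussian of variance at most $w$. This uses only the predictability of $V_t$, and not its law.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e_t^*=N_te_t-wV_t^\top Y_t$. Expanding the squares and using $Q_tV_t=V_tN_t$ gives
\[
w\|Y_{t-1}\|^2+\|e_t^*\|^2=w\|Y_t\|^2+\|e_t\|^2 .
\]
Summing shows that $\|e^*\|\le\|e\|$ and $\sqrt w\,\|Y_t\|\le\|e\|$. Since $(Be)_t=(I+N_t)^{-1}(N_te_t-e_t^*)$, part (a) follows.

We have $Y_{s-1}-Y_s=V_s(e-Be)_s$. For a family $Y_T=0$, so the sum in (b) equals
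\[
Y_t=\sum_{s>t}Q_{t+1}\cdots Q_{s-1}V_se_s .
\]
These coefficients are predictable, and the norm bound was just shown.

For (c), argue backward from $t=T$. Given $\G_{t-1}$, the vectors $\sigma_t$ and $Y_t$ are independent Gaussians. So $Y_{t-1}$ is a centered Gaussian with covariance $Q_t^2/w+V_tV_t^\top=I/w$. Finally, $K_tV_t^\top V_tK_t/w\preceq wI$.
\end{proof}

\subsection{Gaussian Families and Thin Families}

We track two properties of a family. The first allows it to be clipped without bias. A family $e$ is \emph{$L$-Gaussian} if $e_t=L\,\E[\sigma_t\mid\A_T]$ for all $t\le T$, where $\sigma$ is a white noise on some extension. Note that $\E[\sigma_{T+1}\mid\A_T]=0$, so that $Be=L\,\E[B\sigma\mid\A_T]$.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] The sum of an $L$-Gaussian and an $L'$-Gaussian family is $(L+L')$-Gaussian. An $L$-Gaussian family is $L'$-Gaussian for all $L'\ge L$.
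\item[(b)] The family $e^{(0)}$ is $3$-Gaussian.
\item[(c)] Let $\sigma$ be a white noise for $(\G_t)$. Let $H$ be a triangular $(\G_t)$-predictable matrix with $2T$ rows and $\|H\|\le1$. Then $\E[H\sigma\mid\A_T]$ is $1$-Gaussian.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the disjoint union of the two extensions, with probabilities proportional to $L$ and $L'$, and reveal the choice at time zero. For the second claim, add the zero family, which is represented by an independent noise.

(b) With independent standard Gaussians $\eta_t,\eta_t'$, put
\[
\sigma_t=\big(\xi_t|\eta_t|(1,-1)^\top+\eta_t'(1,1)^\top\big)/\sqrt2,
\]
and add an independent last block. This is a white noise, and $e_t^{(0)}=\sqrt{2\pi}\,\E[\sigma_t\mid\A_T]$.

(c) Put $\sigma'=H\sigma+(I-HH^\top)^{1/2}\eta$, where $\eta$ is standard Gaussian and independent of $\G_{T+1}$. Then $\E[\sigma'\mid\A_T]=\E[H\sigma\mid\A_T]$. Fix a deterministic $\lambda$ supported on the first $t$ blocks, and put $c=H^\top\lambda$. The blocks of $c$ are bounded and predictable, and
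\[
\E\big[e^{i\ip\lambda{\sigma'}}\mid\G_{T+1}\big]=e^{-\|\lambda\|^2/2}\prod_{s=1}^{T+1}e^{i\ip{c_s}{\sigma_s}+\|c_s\|^2/2}.
\]
The $s$th factor has conditional mean one given $\G_{s-1}$, so conditioning on $\G_t$ removes the factors with $s>t$. The remaining factors do not involve $\lambda_t$, because $H$ is triangular. Therefore $\sigma_t'$ is standard Gaussian and independent of $(\G_t,\sigma_1',\dots,\sigma_{t-1}')$. Let $\G_t'$ be generated by $\G_{t+1}$ and $\sigma_1',\dots,\sigma_t'$. With an independent last block, $\sigma'$ is a white noise for $(\G_t')$.
\end{proof}

The second property measures size. A random vector $X$ is \emph{$\rho$-small} if
\[
\E[\|X\|-\rho]_+\le\rho\,T^{-2}.
\]
A family $e$ is \emph{$\rho$-thin} if $Ae$ is $\rho$-small for every test matrix $A$. The sum of a $\rho$-small and a $\rho'$-small vector is $(\rho+\rho')$-small. Conditional expectation preserves smallness, by Jensen's inequality. We will verify smallness through the following consequence of the Cauchy--Schwarz inequality. If $1/T\le\omega\le1$ and $\E\|X\|^2\le Cd$, then
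\begin{equation}\label{eq:small}
\P\big(\|X\|>C\omega^{5/8}\sqrt d\big)\le3\delta\quad\Longrightarrow\quad X\text{ is }C\omega^{5/8}\sqrt d\text{-small},
\end{equation}
with a larger constant on the right. Indeed, the exceptional event contributes at most $C\sqrt d\,T^{-3}$ to the expectation. In each application $X=H\sigma$, where $H$ is predictable with $d$ rows and $\|H\|\le4$, so that $\E\|X\|^2=\E\|H\|_F^2\le16d$.

The tail estimates that we need are proved in Appendix~\ref{app:tails}.

\begin{lemma}\label{lem:tails}
Let $\beta,\omega\in(0,1]$, $w=\varepsilon^2\omega$ and $b=\varepsilon\omega^{1/4}$. Let $A$ be a test matrix and let $\sigma$ be a white noise for $(\G_t)$. Each of the following events has probability at most $\delta$.
\begin{enumerate}
\item[(a)] $\|H\|_F^2\le\beta d$ and $\|H\sigma\|^2>6\beta^{5/6}d$, where $H$ is a $(\G_t)$-predictable matrix with $d$ rows and $\|H\|\le1$.
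\item[(b)] $\|A\|_F^2\le\beta d$ and $\|A\Xi B\|_F^2>18(w\beta)^{5/6}d$.
\item[(c)] $\|AM\|_F^2>C\omega^2d$, where $M$ is diagonal with entries $\mathbf 1\{|(B\sigma)_i|>b\}$, $1\le i\le2T$.
\end{enumerate}
\end{lemma}

\subsection{Iterated Clipping}

The next lemma performs one stage. The exponent $5/8$ exceeds $1/2$, which makes the error cheap to filter at the following stage.

\begin{lemma}\label{lem:step}
Let $1/T\le\omega\le1$, and let $e$ be an $L$-Gaussian, $\rho$-thin family. Then
\[
e=q+(I+\Xi)y+e^+
\]
for families $q$, $y$ and $e^+$ with the following properties.
\begin{enumerate}
\item[(a)] For every $t$, the vector $\sum_{s>t}V_sq_s$ is $3\rho/(\varepsilon\sqrt\omega)$-small.
\item[(b)] Every coordinate of $y$ is at most $3L\varepsilon\omega^{1/4}$ in absolute value, and $\E[y_t\mid\A_t]=0$.
\item[(c)] The family $e^+$ is $23L$-Gaussian and $CL\omega^{5/8}\sqrt d$-thin.
\end{enumerate}
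\end{lemma}

\begin{proof}
Use the gain $w=\varepsilon^2\omega$ and the threshold $b=\varepsilon\omega^{1/4}$. For $j=0,1,2$ put $e^j=(-\Xi B)^je$ and $L_j=2^jL$. By Lemma~\ref{lem:gauss}(c) with $H=-\Xi B/2$, the family $e^j$ is $L_j$-Gaussian. Let $\sigma^j$ be a white noise that represents it.

Let $\mathrm{clip}$ be the projection onto $[-b,b]$, applied to each coordinate, and let $\phi(z)=z-\mathrm{clip}(z)$. For $j=0,1$ write
\[
Be^j=y^j+p^j,\qquad y^j=L_j\,\E[\mathrm{clip}(B\sigma^j)\mid\A_T],\qquad p^j=L_j\,\E[\phi(B\sigma^j)\mid\A_T].
\]
Since $e^j=(e^j-Be^j)+(I+\Xi)Be^j+e^{j+1}$, the decomposition holds with
\[
q=(I-B)(e^0+e^1),\qquad y=y^0+y^1,\qquad e^+=e^2+(I+\Xi)(p^0+p^1).
\]
By Lemma~\ref{lem:filter}(b), the sum in (a) equals $(S_te-S_t\Xi Be)/\sqrt w$. Both $S_t$ and $S_t\Xi B/2$ are test matrices, which proves (a). Part (b) follows from Lemma~\ref{lem:filter}(c), because $\mathrm{clip}$ is odd. For (c) we treat the two kinds of terms in $e^+$ separately.

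\medskip\noindent\emph{The term $e^2$.}
Let $A$ be a test matrix, so that $\|A\|_F^2\le d$. Apply Lemma~\ref{lem:tails}(b) to $A$ and then to $A\Xi B/2$. (A value of $\beta$ above one can always be replaced by one.) Outside an event of probability $2\delta$,
\[
\|A\Xi B\|_F^2\le C\omega^{5/6}d,\qquad\|A(\Xi B)^2\|_F^2\le C\omega^{55/36}d .
\]
By Lemma~\ref{lem:tails}(a), outside an event of probability $3\delta$,
\[
\|A(\Xi B)^2\sigma^0\|^2\le C\omega^{275/216}d\le C\omega^{5/4}d .
\]
Since $Ae^2=L\,\E[A(\Xi B)^2\sigma^0\mid\A_T]$, the family $e^2$ is $CL\omega^{5/8}\sqrt d$-thin by (\ref{eq:small}).

\medskip\noindent\emph{The clipping errors.}
Fix $j\in\{0,1\}$ and write $\sigma=\sigma^j$. Add an independent standard Gaussian sequence $\tilde\sigma$ and an independent angle $\alpha$, uniform on $[0,\pi/2]$. Enlarge $\G_t$ by $\alpha$ and $\tilde\sigma_1,\dots,\tilde\sigma_t$, and put
\[
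\sigma^\alpha=\sigma\sin\alpha+\tilde\sigma\cos\alpha,\qquad\dot\sigma=\sigma\cos\alpha-\tilde\sigma\sin\alpha .
\]
The pair $(\sigma_t^\alpha,\dot\sigma_t)$ is standard Gaussian and independent of $\G_{t-1}$. Let $M$ be the diagonal matrix with entries $\mathbf 1\{|(B\sigma^\alpha)_i|>b\}$. As a function of the angle, $\phi(B\sigma^\alpha)$ is Lipschitz and has derivative $MB\dot\sigma$ almost everywhere. It runs from $\phi(B\tilde\sigma)$ to $\phi(B\sigma)$, and $\E[\phi(B\tilde\sigma)\mid\A_T]=0$ by symmetry. Hence
\begin{equation}\label{eq:rotation}
(I+\Xi)p^j=2\pi L_j\,\E[H\dot\sigma\mid\A_T],\qquad H=\tfrac14(I+\Xi)MB,\qquad\|H\|\le1 .
\end{equation}

The matrix $H$ is triangular, but $M$ depends on the future. We now change the filtration to make it predictable. Let $Y_t$ be the states (\ref{eq:filter}) for the input $\sigma^\alpha$. Let $\HH_t$ be generated by $\G_t$ and $Y_t$, and let $\HH_{T+1}=\G_{T+1}$. This is a filtration, because $Y_t$ and $\G_t$ determine all earlier states. The $t$th block of $M$ is $\HH_t$-measurable, so $H$ is $(\HH_t)$-predictable.

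We claim that $\dot\sigma$ is a white noise for $(\HH_t)$. By Lemma~\ref{lem:filter}(c), $Y_t$ is independent of $\G_t$. Thus $\dot\sigma_t$, $\sigma_t^\alpha$, $Y_t$ and $\G_{t-1}$ are jointly independent. Since $Y_{t-1}=Q_tY_t+V_t\sigma_t^\alpha$, the vector $\dot\sigma_t$ is independent of $\HH_{t-1}$. The same holds for $t=T+1$, where $Y_T=\sigma_{T+1}^\alpha/\sqrt w$.

Lemma~\ref{lem:gauss}(c) and (\ref{eq:rotation}) now show that $(I+\Xi)p^j$ is $2\pi L_j$-Gaussian. For a test matrix $A$, the matrix $AH$ is $(\HH_t)$-predictable. It satisfies $\|AH\|_F\le\|AM\|_F$, because $\Xi$ and $M$ commute. By Lemma~\ref{lem:tails}(c) and (a), outside an event of probability $2\delta$,
\[
\|AH\dot\sigma\|^2\le C\omega^{5/3}d\le C\omega^{5/4}d .
\]
So $(I+\Xi)p^j$ is $CL\omega^{5/8}\sqrt d$-thin by (\ref{eq:small}) and (\ref{eq:rotation}). Adding the three terms of $e^+$ and using $4+6\pi\le23$ proves (c).
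\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
The family $e^{(0)}$ is $3$-Gaussian. By Lemma~\ref{lem:tails}(a) with $\beta=1$ and by (\ref{eq:small}), it is $\rho_0$-thin with $\rho_0=C\sqrt d$. Put
\[
L_k=3\cdot23^k,\qquad\omega_k=46^{-8(k+1)},
\]
and let $n\ge0$ be the first index with $\varepsilon^2\omega_n\le1/T$. For $k<n$, apply Lemma~\ref{lem:step} to $e^{(k)}$ with $\omega=\omega_k$. This produces $q^{(k)}$, $y^{(k)}$ and $e^{(k+1)}$. The last of these is $L_{k+1}$-Gaussian and $\rho_{k+1}$-thin, where $\rho_{k+1}=CL_k\omega_k^{5/8}\sqrt d$. Therefore
\begin{equation}\label{eq:geometric}
\frac{\rho_{k+1}}{\sqrt{\omega_{k+1}}}=46^4\,CL_k\omega_k^{1/8}\sqrt d\le C2^{-k}\sqrt d .
\end{equation}
Let $z_t$ be $\sqrt2$ times the coordinate of $\sum_{k<n}y_t^{(k)}$ selected by $\xi_t$. Then $\E[z_t\mid\A_t]=0$ and
\[
|z_t|\le3\sqrt2\,\varepsilon\sum_kL_k\omega_k^{1/4}\le\varepsilon .
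\]
By (\ref{eq:e0}), for $0\le t<T$,
\begin{equation}\label{eq:total}
\sum_{s>t}\big((1-z_s)v_s-v_s'\big)=\sum_{k<n}\sum_{s>t}V_sq_s^{(k)}+\sum_{s>t}V_se_s^{(n)} .
\end{equation}
The matrix $[0\ \cdots\ 0\ V_{t+1}\ \cdots\ V_T]$ is predictable and has norm at most $\sqrt T\le1/(\varepsilon\sqrt{\omega_n})$. So the last sum is $\rho_n/(\varepsilon\sqrt{\omega_n})$-small. By Lemma~\ref{lem:step}(a) and (\ref{eq:geometric}), the vector (\ref{eq:total}) is $\rho$-small with $\rho=C\sqrt d/\varepsilon$.

Finally, put $\tau_t=1-\E[z_t\mid\F_T]$. Then $|\tau_t-1|\le\varepsilon$, and $\E[\tau_t\mid\F_t]=1$ because $\F_t\subseteq\A_t$. The conditional expectation of (\ref{eq:total}) given $\F_T$ is $\sum_{s>t}\tau_sv_s$, so this vector is also $\rho$-small. Summing over the $T$ values of $t$ gives $\E[\Theta-\rho]_+\le\rho/T$.
\end{proof}

\section{Conclusion}\label{sec:con}

Drifting long term constraints can be met with violation $O(\sqrt d)$ per unit of feasible path length for all $T\le\exp(d^{1/6})$, and this is optimal. For arbitrary horizons the price is at most $O(\sqrt{d\log(2d)})$, well below the price $\Theta(d)$ of chasing the constraints.

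Three questions remain. First, for $T>\exp(d^{1/6})$ our upper and lower bounds can differ by a factor $\sqrt{\log(2d)}$, and we do not know whether $\sqrt d$ is the right price for all horizons. Second, we do not know whether these rates can be attained in polynomial time. Third, Corollary~\ref{cor:regret} compares with the minimizers of the individual rounds and assumes bounded multipliers. It does not determine the trade-off between violation and regret against arbitrary feasible paths.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $n=1+\lfloor P/(2R)\rfloor\le T$ and $k=\min\{d,\lfloor T/n\rfloor\}$. Use $n$ blocks of $k$ rounds, and put $g_t=0$ in any remaining rounds. In each block draw independent fair signs $\xi_1,\dots,\xi_k$. In the $i$th round of the block present
\[
g(x)=G\big(R/\sqrt k-\xi_ix(i)\big),
\]
where $x(i)$ is the $i$th coordinate of $x$. The point $(R/\sqrt k)(\xi_1,\dots,\xi_k,0,\dots,0)$ satisfies all constraints of the block. So there is a feasible path of length at most $2R(n-1)\le P$.

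Each decision is independent of the sign of its round. Hence
\[
\E\,\V_T\ge GRn\sqrt k\ge GR\min\{n\sqrt d,\sqrt{nT/2}\}.
\]
Since $3n\ge(R+P)/R$, this is at least the claimed bound. Some fixed choice of the signs does at least as well as the average. \qed

\section{Proof of Lemma~\ref{lem:tails}}\label{app:tails}

By (\ref{eq:d}), for every $\beta\in(0,1]$,
\begin{equation}\label{eq:interp}
\kappa\min\{1,\beta d\}\le d^{1/6}(\beta d)^{5/6}=\beta^{5/6}d .
\end{equation}

\paragraph{Part (a).}
We use the method of mixtures, as in \citet{aps}. Put $X=H\sigma$ and $a=\min\{1,\beta d\}$. For each fixed $\lambda\in\R^d$,
\[
\E\exp\big(\ip\lambda X-\|H^\top\lambda\|^2/2\big)=1 .
\]
Integrate over $\lambda\sim N(0,I/a)$ and apply Markov's inequality. With probability at least $1-\delta$,
\[
X^\top(aI+HH^\top)^{-1}X\le\log\det(I+HH^\top/a)+2\kappa\le\|H\|_F^2/a+2\kappa .
\]
If also $\|H\|_F^2\le\beta d$, then $HH^\top\preceq aI$. In that case $\|X\|^2\le2\beta d+4\kappa a\le6\beta^{5/6}d$ by (\ref{eq:interp}).

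\paragraph{Part (b).}
Let $A_s$ be the $s$th block of $A$. Define $d\times d$ matrices by $Z_0=0$ and
\[
Z_s=Z_{s-1}Q_s+A_s\Xi_sK_sV_s^\top .
\]
The $s$th block of $A\Xi B$ is $Z_{s-1}V_s$. Put $D_s=\sum_{r\le s}\|Z_{r-1}V_r\|_F^2$, so that $D_T=\|A\Xi B\|_F^2$. Expanding $\|Z_s\|_F^2$ and summing gives
\[
\|Z_s\|_F^2+wD_s\le w^2\|A\|_F^2+2\sum_{r\le s}\xi_r\mu_r,\qquad\mu_r=\ip{Z_{r-1}V_rN_r}{A_r\,\mathrm{diag}(1,-1)K_r}.
\]
Here $\mu_r$ is $\A_{r-1}$-measurable and $|\mu_r|\le w\|A_r\|_F\|Z_{r-1}V_r\|_F$. For fixed $\lambda>0$, the process $\exp\sum_{r\le s}(\lambda\xi_r\mu_r-\lambda^2\mu_r^2/2)$ is a supermartingale. By the maximal inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:ville}
\|Z_s\|_F^2+wD_s\le w^2\|A\|_F^2+\lambda\sum_{r\le T}\mu_r^2+\frac{2\kappa}\lambda\qquad\text{for all }s.
\end{equation}
Put $F=\beta d$, and suppose that (\ref{eq:ville}) holds and $\|A\|_F^2\le F$.

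If $wF\ge1$, take $\lambda=1/(4w)$. Since $\|A_r\|_F^2\le2$, we have $\sum_r\mu_r^2\le2w^2D_T$. Then (\ref{eq:ville}) gives $D_T\le2wF+16\kappa$.

If $wF<1$, take $\lambda=1/(2w^2F)$ and put $z=\max_s\|Z_s\|_F^2$. Now $\sum_r\mu_r^2\le w^2Fz$, so the right side of (\ref{eq:ville}) is at most $w^2F(1+4\kappa)+z/2$. This gives first $z\le2w^2F(1+4\kappa)$ and then $D_T\le2wF(1+4\kappa)$.

In both cases $D_T\le2wF+16\kappa\min\{1,wF\}\le18(w\beta)^{5/6}d$ by (\ref{eq:interp}).

\paragraph{Part (c).}
We have $b^2/w=\omega^{-1/2}$. If $\omega^{-1/2}\ge4\kappa$, then Lemma~\ref{lem:filter}(c) and a union bound give $\P(M\ne0)\le4Te^{-2\kappa}\le\delta$. So assume that $\omega^{-1/2}<4\kappa$, and put
\[
s=2d\exp(-\omega^{-1/2}/8)+32\kappa/b^2 .
\]
By (\ref{eq:d}), $\kappa/b^2=\kappa\varepsilon^{-2}\omega^2\omega^{-5/2}\le4^5\omega^2d$. Hence $s\le C\omega^2d$.

Suppose that the event $\{\|AM\|_F^2>s\}$ has probability greater than $\delta$. Let $\mathbb Q$ be the measure conditioned on it, so that $\mathrm{KL}(\mathbb Q\|\P)\le\kappa$. We use the transportation inequality of \citet{talagrand}: if a random vector $X$ has relative entropy $h<\infty$ with respect to the standard Gaussian, then the Knothe map sends $X$ to a standard Gaussian $X^\circ$ with $\E\|X-X^\circ\|^2\le2h$.

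Apply this to the conditional law of $\sigma_t$ given $\G_{t-1}$ under $\mathbb Q$, for each $t$. We obtain an adapted sequence $\sigma^\circ$ such that, under $\mathbb Q$, each $\sigma_t^\circ$ is standard Gaussian and independent of $\G_{t-1}$. By the chain rule for relative entropy, $\E_{\mathbb Q}\|\sigma-\sigma^\circ\|^2\le2\kappa$.

Let $m_i$ be the squared norm of the $i$th column of $A$. These numbers are predictable, are at most one, and sum to at most $d$. We have
\[
\|AM\|_F^2\le\sum_im_i\mathbf 1\{|(B\sigma^\circ)_i|>b/2\}+\frac4{b^2}\|B(\sigma-\sigma^\circ)\|^2 .
\]
Lemma~\ref{lem:filter}(c) applies to $\sigma^\circ$ under $\mathbb Q$, so the first term has mean at most $2de^{-b^2/(8w)}$. The second has mean at most $32\kappa/b^2$, because $\|B\|\le2$. Thus $\E_{\mathbb Q}\|AM\|_F^2\le s$, which contradicts the definition of $\mathbb Q$. \qed

\end{document}
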